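# On Continuous Scalarization of Vector Optimization Problems with Non-Solid Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when scalarization can parametrize the efficient front of a vector optimization problem continuously. We require only a continuous map from a convex set of parameters to the attainable levels, which returns each efficient value at a parameter depending continuously on that value. For a separable superreflexive space ordered by a closed convex pointed cone, we prove that such a map exists for all problems with compact image if and only if the cone has interior points. If the cone is generating and non-solid, as in $L^p$ with $1<p<\infty$, the failure occurs for a quadratic objective on a compact convex set, and it persists for approximate and weakly continuous maps. For generating cones, finite-dimensional compact fronts always admit such a map. An example in Tsirelson's space shows that superreflexivity cannot be replaced by reflexivity.

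**Keywords:** vector optimization; non-solid cone; Pascoletti–Serafini scalarization; retraction; cell-like map

**AMS Subject Classification:** 90C29; 90C48; 46B40; 54C55

## 1. Introduction

This paper concerns the dependence of a scalarization on its parameters. Let $Y$ be a Banach space ordered by a cone $\Lambda$, and let $f:X_{ad}\to Y$ be an objective mapping with compact image. Let $E$ be the set of minimal values of $f$, and let $U=f(X_{ad})+\Lambda$ be the set of attainable levels. The method of Pascoletti and Serafini [2] fixes a direction $\zeta$ and, for a reference point $\eta\in Y$, computes

$$\gamma(\eta)=\min\{\gamma\in\mathbb R:\ f(x)\le_\Lambda\eta+\gamma\zeta\ \text{ for some }x\in X_{ad}\}.\tag{1}$$

If $\zeta$ is interior to $\Lambda$, then $\eta\mapsto\eta+\gamma(\eta)\zeta$ is a Lipschitz map of $Y$ into $U$ which fixes every point of $E$. No convexity or connectedness of $f(X_{ad})$ is needed. Regularity of this kind is basic to nonconvex separation [3], to the controllability of parametric characterizations [4], and to the treatment of nonconvex production sets [6]. Methods which distribute computed points evenly over the front also rest on regular dependence on the parameter; see [5], and [7] for recent work with finitely many criteria.

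The natural cones of $L^p$, $1<p<\infty$, and of spaces of measures have no interior points. Kogut and Manzo [1] studied this situation. They observed that evenly chosen weights need not produce evenly distributed solutions, nor all solutions, and they noted that these questions were unanswered for non-solid cones and weakly semicontinuous objectives. They then extended the Pascoletti–Serafini method and regularized it by quadratic problems. Their parameters are chosen separately for each efficient point. It remains to decide whether this method, or any other, can recover the whole front with regular dependence on the parameters.

We consider only the qualitative part of this requirement. A *scheme* consists of a convex parameter set $\Pi$, a map $R:\Pi\to U$, and a continuous map $c:E\to\Pi$ which selects a parameter for each efficient value. It is *exact* if $R(c(a))=a$ for all $a\in E$. The scheme may depend on the problem in any way. Our main result (Theorem 6.2) is that, in a separable superreflexive space with a closed convex pointed cone,

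$$\text{every problem with compact image has an exact scheme with continuous }R\iff\operatorname{int}\Lambda\ne\emptyset .$$

When $\Lambda$ is generating and non-solid, the counterexample is a quadratic problem on a compact convex subset of a reflexive space. Its front lies in the unit ball, and every scheme with weakly continuous $R$ misses some efficient value by an amount close to $1$. The same holds for the positive cone of measures on an infinite compact metric space. In $\ell^p$, $1<p<\infty$, no continuous scheme for this problem is appreciably better than a constant one.

The obstruction is infinite-dimensional. For a generating cone, an exact continuous scheme exists whenever the closure of the front has finite dimension. In Tsirelson's reflexive space it exists for every problem with compact image, although the positive cone there is non-solid. These results are proved in Section 3.

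The counterexample is built in Sections 4–6. Its topological source is the dimension-raising cell-like map of Dranishnikov and Edwards–Walsh [8, 9]. The idea of applying such a map to finite formal combinations of points is due to Cauty [10], who used it to construct a metric linear space that is not an absolute retract. His space is not locally convex and carries a metric made for the purpose. Here the norm and the cone are prescribed. We show that the order itself produces the required restriction: an upper bound of moderate norm can dominate only a few well separated points of the front, at each scale.

## 2. Notation and Preliminaries

As in [1], $Y=V^*$ is the dual of a separable real Banach space $V\ne\{0\}$, $\tau$ is the weak-$*$ topology, and

$$\Lambda=\{y\in Y:\ \langle y,\lambda\rangle\ge0\ \ \forall\,\lambda\in K\}$$

for a closed convex cone $K\subset V$. We assume that $\Lambda$ is pointed, and write $\le$ for $\le_\Lambda$. Every closed convex pointed cone in a separable reflexive space has this form. Topological terms refer to the norm unless $\tau$ is mentioned.

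The cone is *solid* if $\operatorname{int}\Lambda\neq\emptyset$, and *generating* if $\Lambda-\Lambda=Y$. If $\Lambda$ is generating, then by [11, Theorem 1.4] there are a constant $C$ and a continuous map $\omega:Y\to\Lambda$ such that

$$\omega(y)\ge y,\qquad \omega(y)\ge -y,\qquad\|\omega(y)\|\le C\|y\|.\tag{2}$$

We call a problem $\langle X_{ad},f,\Lambda,\tau\rangle$ *compact* if $f(X_{ad})$ is non-empty and compact. Its *upper image* $U=f(X_{ad})+\Lambda$ is then $\tau$-closed. Its *front* $E$ is the set of minimal points of $f(X_{ad})$, or equivalently of $U$. This is the set of values of the $(\Lambda,\tau)$-efficient solutions of [1]. By compactness and Zorn's lemma, $U=E+\Lambda$.

The *order* of a cover is the largest number of its members that have a common point. A compact metric space has dimension at most $n$ if and only if it has finite open covers of order at most $n+1$ by sets of arbitrarily small diameter. In particular, its dimension is at most $n$ if it admits continuous maps into $[0,1]^n$ with arbitrarily small fibres [12].

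**Definition 2.1:** A continuous surjection $g:M\to Z$ of a compact polyhedron onto a compact metric space is *cell-like* if every fibre is contractible in each of its neighborhoods in $M$.

We use three published results.

$(T_1)$ *There is a cell-like map $g:Q\to Z$ of $Q=[0,1]^7$ onto an infinite-dimensional compact metric space.* By [8, 9], some three-dimensional compactum has an infinite-dimensional cell-like image. One embeds this compactum in $Q$ and collapses the fibres.

$(T_2)$ *If $g:M\to Z$ is cell-like, then $Z$ is locally $n$-connected for every $n$. For every compact polyhedron $P$, continuous $h:P\to Z$ and $\alpha>0$, there is a continuous $h':P\to M$ with $d(g\circ h',h)\le\alpha$.* See [13], and also [14, Section 2].

$(T_3)$ *If a metric space $Z$ is locally $n$-connected for every $n$, then each continuous map into $Z$ from a closed subset of a compact polyhedron extends continuously to a neighborhood of that subset.* This is the Kuratowski–Dugundji theorem [15, Chapter III].

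Distances between maps are always uniform distances.

## 3. Scalarization Schemes and Existence Theorems

**Definition 3.1:** A *scheme* for a compact problem is a triple $(\Pi,c,R)$, where $\Pi$ is a convex subset of a normed space, $c:E\to\Pi$ is continuous, and $R$ maps $\Pi$ into $U$. The scheme is *continuous*, *Lipschitz* or *$\tau$-continuous* if $R$ is so. The last term means continuity from $\Pi$ into $(Y,\tau)$. The *defect* of the scheme is

$$\sup_{a\in E}\ \operatorname{dist}\big(a-R(c(a)),\,\Lambda\big).$$

The scheme is *exact* if $R(c(a))=a$ on $E$. It is a *reference point scheme* if $\Pi=Y$ and $c(a)=a$.

Since the points of $E$ are minimal, a scheme is exact if and only if its defect is zero. We think of $R(\pi)$ as the level certified by the scalar problem with parameter $\pi$. For instance, in [1] one has $\pi=(\eta,\zeta)$ and $R(\pi)=\eta+\gamma\zeta$, with $\gamma$ the optimal value in (1), and the efficient value $a$ is recovered at $\pi=(a,\zeta)$.

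We do not require $R(\pi)$ to be efficient, or the minimizers in $X_{ad}$ to vary continuously. Thus a disconnected front is no obstacle, as the following classical fact shows (cf. [3, 6]).

**Proposition 3.2:** *If $\Lambda$ is solid, then every compact problem has an exact Lipschitz reference point scheme.*

**Proof:** Let $\Lambda$ contain the closed ball with center $\zeta$ and radius $\rho>0$. A non-zero $\lambda\in K$ is positive at $\zeta$ and bounded below on $U$. Since $U$ is closed, the minimum (1) is finite and attained. From $\pm(\eta-\eta')\le\rho^{-1}\|\eta-\eta'\|\zeta$ we get $|\gamma(\eta)-\gamma(\eta')|\le\rho^{-1}\|\eta-\eta'\|$. By minimality, $\gamma=0$ on $E$. Take $R(\eta)=\eta+\gamma(\eta)\zeta$. □

For non-solid cones, the positive results rest on the next lemma.

**Lemma 3.3:** *Let $\Lambda$ be generating, let $A\subset Y$ be non-empty and compact, and let $U=A+\Lambda$. Suppose that for each $\varepsilon>0$ there is a continuous map from an open neighborhood of $A$ into $U$ which moves points by at most $\varepsilon$. Then there is a continuous $R:Y\to U$ with $R(a)=a$ on $A$.*

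**Proof:** For $a,b\in U$ and $t\in[0,1]$ put

$$e(a,b,t)=(1-t)a+tb+\min\{t,1-t\}\,\omega(b-a).\tag{3}$$

By (2), $e(a,b,t)\ge a$ for $t\le1/2$, and $e(a,b,t)\ge b$ for $t\ge1/2$. Hence $e$ takes values in $U$.

Let $R_0$ be a constant map of $Y$ into $A$. For $n\ge1$ let $R_n$ be the given map for $\varepsilon=1/n$. Choose $r_n$ strictly decreasing to $0$ so that $R_n(y)$ is defined whenever $\operatorname{dist}(y,A)\le r_n$. Put $R(y)=y$ on $A$, put $R(y)=R_0(y)$ if $\operatorname{dist}(y,A)\ge r_1$, and put

$$R(y)=e(R_{n-1}(y),R_n(y),t)\quad\text{if }\operatorname{dist}(y,A)=(1-t)r_n+tr_{n+1},\quad t\in[0,1].$$

The formulas agree where they overlap, so $R$ is continuous off $A$. For $n\ge2$ the last formula gives $\|R(y)-y\|\le(1+C)/(n-1)$. This proves continuity at the points of $A$. □

Let $w_n(A)$ be the Urysohn width of a compact set $A$. It is the infimum of the numbers $w>0$ such that $A$ has a finite open cover of order at most $n+1$ by sets of diameter at most $w$.

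**Theorem 3.4:** *Let $\Lambda$ be generating, and let $A=\operatorname{cl}E$ be the closure of the front of a compact problem. If $\liminf_n n\,w_n(A)=0$, in particular if $\dim A<\infty$, then the problem has an exact continuous reference point scheme.*

**Proof:** We have $U=A+\Lambda$. Take a cover $\{O_i\}$ as above, with non-empty members, and choose $a_i\in O_i$. The open sets

$$G_i=\big\{y\in Y:\ \operatorname{dist}(y,O_i)<\min\{w,\operatorname{dist}(y,A\setminus O_i)\}\big\}$$

cover $A$. Their order is at most $n+1$, because a point of $A$ nearest to $y$ lies in $O_i$ whenever $y\in G_i$. Let $\{\varphi_i\}$ be a partition of unity on $\bigcup G_i$ with $\varphi_i=0$ off $G_i$. Consider the map

$$y\mapsto y+(n+1)\sum_i\varphi_i(y)\,\omega(a_i-y).$$

At each $y$ some $\varphi_i(y)$ is at least $1/(n+1)$, and then the image of $y$ dominates $a_i$. The map moves points by at most $2C(n+1)w$, which can be made arbitrarily small. Lemma 3.3 applies. □

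This covers every Hölder continuous objective on a compact subset of $\mathbb R^N$, since its image has finite Hausdorff dimension. An exact continuous scheme also exists whenever $U$ is convex, because closed convex subsets of a Banach space are retracts.

We next exhibit a non-solid cone for which no restriction on a compact problem is needed. Let $T$ be the completion of the finitely supported sequences under the modified Tsirelson norm, which satisfies

$$\|\lambda\|=\max\Big\{\|\lambda\|_\infty,\ \tfrac12\sup\sum_{i=1}^n\|\lambda\mathbf 1_{F_i}\|\Big\}.\tag{4}$$

The supremum is over all $n$ and all pairwise disjoint finite sets $F_1,\dots,F_n\subset\{n,n+1,\dots\}$. The space $T$ is reflexive, and the unit vectors form 1-unconditional bases of $T$ and of $T^*$ [16]. The argument below is modeled on Johnson's use of such spaces for the approximation property [17].

**Theorem 3.5:** *Let $Y=T^*$ be ordered by the cone of non-negative sequences. This cone is generating and non-solid, and every compact problem has an exact continuous reference point scheme.*

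**Proof:** The cone is generating because $Y$ is a lattice. It is non-solid because the coordinates of each element tend to zero.

Suppose that $v_1,\dots,v_n\in Y$ vanish in the first $n-1$ coordinates. Partition the other coordinates into sets $F_i$ on which $|v_i|$ is largest. Pairing with a finitely supported $\lambda$ and using (4), we obtain

$$\Big\|\bigvee_{i=1}^n|v_i|\Big\|\le2\max_i\|v_i\|.\tag{5}$$

Let $A=f(X_{ad})$ and $\varepsilon>0$. Choose $n\ge2$ so that the projection $H$ onto the first $n-1$ coordinates satisfies $\|a-Ha\|<\varepsilon$ on $A$. Cover $H(A)$ by finitely many open subsets $G_i$ of $H(Y)$, of order at most $n$ and of diameter less than $\varepsilon/n$. We may assume that $G_i$ contains $Ha_i$ for some $a_i\in A$. Let $\{\varphi_i\}$ be a partition of unity on $\bigcup G_i$ with $\varphi_i=0$ off $G_i$.

On the neighborhood $\{y:Hy\in\bigcup G_i,\ \|y-Hy\|<\varepsilon\}$ of $A$, consider the continuous map

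$$y\mapsto y+\bigvee_i\min\{1,n\varphi_i(Hy)\}\,|a_i-y|.$$

One of the coefficients equals $1$, so the map takes values in $U$. At most $n$ coefficients are non-zero. Hence the first $n-1$ coordinates of the displacement have norm at most $\varepsilon$, and by (5) the remaining part has norm at most $4\varepsilon$. Lemma 3.3 applies. □

## 4. On Covers of a Cell-like Image of the Cube

From now on, $g:Q\to Z$ is the map in $(T_1)$, and $d$ is the metric of $Z$.

For a compact metric space $S$, let $\mathcal P_m(S)$ be the compact space of probability measures with at most $m$ atoms and no other mass. We give it the Kantorovich metric $W$, which induces weak convergence. Moving all the mass by at most $\delta$ changes a measure by at most $\delta$. We identify $\mathcal P_1(S)$ isometrically with $S$.

**Lemma 4.1:** *The space $\mathcal P_m(Q)$ is homeomorphic to a compact polyhedron, and the push-forward map $g_*:\mathcal P_m(Q)\to\mathcal P_m(Z)$ is cell-like.*

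**Proof:** Polynomials of degree at most $2m$ take arbitrary values on any $2m$ distinct points. Hence a measure in $\mathcal P_m(Q)$ is determined by its moments up to that degree, and the moment map embeds $\mathcal P_m(Q)$ in a Euclidean space. The image is a polynomial image of the product of a simplex and $Q^m$. It is therefore compact and semialgebraic, and so it can be triangulated [18, Theorem 9.2.1].

The map $g_*$ is continuous and onto. Let $\nu\in\mathcal P_m(Z)$ have distinct atoms $z_i$ with masses $t_i>0$, and put $F_i=g^{-1}(z_i)$. The fibre over $\nu$ consists of the measures in $\mathcal P_m(Q)$ which give mass $t_i$ to each $F_i$. By compactness, any neighborhood of this fibre contains the set $\{\mu:W(g_*\mu,\nu)\le r\}$ for some $r>0$.

Contract each $F_i$ to a point $q_i$ within the preimage under $g$ of the open $r$-ball about $z_i$. Together these contractions form a homotopy $H_s:\bigcup F_i\to Q$. Push-forward does not increase the number of atoms. So $(\mu,s)\mapsto(H_s)_*\mu$ contracts the fibre, within the given neighborhood, to the measure with masses $t_i$ at $q_i$. □

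The point of the next lemma is that $\beta$ does not depend on the dimension of $P$.

**Lemma 4.2:** *Let $m\le m'$ and $\alpha>0$. There is $\beta>0$ with the following property. If $P$ is a compact polyhedron and $h:P\to\mathcal P_{m'}(Z)$ is a continuous map with values within $\beta$ of $\mathcal P_m(Z)$, then $h$ is within $\alpha$ of a continuous map $P\to\mathcal P_m(Z)$.*

**Proof:** Write $M=\mathcal P_{m'}(Q)$ and $B=\{\mu\in M:g_*\mu\in\mathcal P_m(Z)\}$. By Lemma 4.1 and $(T_2)$, the space $\mathcal P_m(Z)$ is locally $n$-connected for all $n$. By $(T_3)$, the restriction $g_*|_B$ extends to a continuous map $r:N\to\mathcal P_m(Z)$ on an open neighborhood $N$ of $B$ in $M$. After shrinking $N$, we have $W(r,g_*)\le\alpha/2$ on $N$.

The compact set $g_*(M\setminus N)$ is disjoint from $\mathcal P_m(Z)$. Choose $\beta\le\alpha/2$ so that $\mu\in N$ whenever $g_*\mu$ is within $2\beta$ of $\mathcal P_m(Z)$. Given $h$, use $(T_2)$ to find a continuous $h':P\to M$ with $W(g_*h',h)\le\beta$. Then $h'(P)\subset N$, and $r\circ h'$ is the required map. □

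Call a set *$\delta$-separated* if its distinct points are more than $\delta$ apart.

**Theorem 4.3:** *Let $1=m_0\le m_1\le\cdots$ be integers tending to infinity. There are positive numbers $\delta_k\to0$ for which no finite open cover $\{O_i\}$ of $Z$, together with points $z_i\in Z$, has both of the following properties:*

$(C_1)$ *$d(z,z_i)\le\delta_0$ whenever $z\in O_i$;*

$(C_2)$ *for all $z\in Z$ and $k\ge1$, every $\delta_k$-separated subset of $\{z_i:z\in O_i\}$ has at most $m_k$ points.*

**Proof:** Since $\dim Z>7$, there is $\alpha>0$ such that every continuous map $Z\to Q$ has a fibre of diameter greater than $4\alpha$.

Put $Z_k=\mathcal P_{m_k}(Z)$ and $\beta_{-1}=\alpha$. Successively choose $\beta_k\le\beta_{k-1}/2$ by Lemma 4.2, applied to the pair $Z_k\subset Z_{k+1}$ with tolerance $\beta_{k-1}/4$. Set $\delta_k=\beta_k/2$.

Suppose that $\{O_i\}$ and $\{z_i\}$ satisfy $(C_1)$ and $(C_2)$. Let $P$ be the nerve of the cover. Let $h$ send the point of $P$ with barycentric coordinates $(t_i)$ to the measure with masses $t_i$ at $z_i$. Then $h$ maps $P$ continuously into $Z_n$ for some $n\ge1$. We claim that

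$$\operatorname{dist}(h(p),Z_k)\le\delta_k\qquad\forall\,p\in P,\ k\ge0.\tag{6}$$

Indeed, the atoms of $h(p)$ lie in $\{z_i:z\in O_i\}$ for some $z\in Z$. For $k=0$, move them to $z$ and use $(C_1)$. For $k\ge1$, move them to a maximal $\delta_k$-separated subset of this set and use $(C_2)$.

By downward induction we construct continuous maps $h_k:P\to Z_k$ with $W(h_k,h)\le\beta_{k-1}/2$, starting from $h_n=h$. Given $h_{k+1}$, inequality (6) shows that its values are within $\beta_k/2+\delta_k=\beta_k$ of $Z_k$. The choice of $\beta_k$ provides $h_k:P\to Z_k$ with

$$W(h_k,h)\le\beta_{k-1}/4+\beta_k/2\le\beta_{k-1}/2 .$$

Thus $h_0:P\to Z$ is within $\alpha/2$ of $h$. By $(T_2)$ there is a continuous $q:P\to Q$ with $d(g\circ q,h_0)\le\alpha$. Let $b:Z\to P$ be given by a partition of unity subordinate to $\{O_i\}$. By $(C_1)$, $W(h(b(z)),z)\le\delta_0\le\alpha/4$. Consequently

$$d\big(g(q(b(z))),z\big)<2\alpha\qquad\forall\,z\in Z.$$

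All fibres of $q\circ b:Z\to Q$ therefore have diameter at most $4\alpha$. This contradicts the choice of $\alpha$. □

## 5. On Efficient Fronts without Continuous Scalarization

We first isolate the property of the cone that is needed.

**Definition 5.1:** The cone $K$ is *dispersive* if there are numbers $\kappa_m$, with $\kappa_m/m\to0$, such that the following holds. For every $n$, every $\theta\in(0,1)$ and every compact $D\subset Y$, there are unit vectors $\lambda_1,\dots,\lambda_n\in K$ satisfying:

$(H_1)$ $|\langle y,\lambda_i\rangle|\le\theta$ for all $y\in D$ and all $i$;

$(H_2)$ $\|\sum_{i\in J}t_i\lambda_i\|\le(1+\theta)\|\sum_{i=1}^nt_i\lambda_i\|$ for all $t\in\mathbb R^n$ and $J\subset\{1,\dots,n\}$;

$(H_3)$ $\|\psi_1+\dots+\psi_m\|\le\kappa_m$ whenever $\psi_1,\dots,\psi_m$ are unit vectors in the spans of pairwise disjoint groups of the $\lambda_i$.

Recall that a Banach lattice has an *upper $p$-estimate* if, for some constant $C_p$, one has $\|\sum v_i\|\le C_p(\sum\|v_i\|^p)^{1/p}$ for all finite disjoint families.

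**Proposition 5.2:** *The cone $K$ is dispersive in each of the following cases:*

*(a) $Y$ is superreflexive, and $\Lambda$ is generating and non-solid;*

*(b) $V$ is an infinite-dimensional Banach lattice with an upper $p$-estimate for some $p>1$, and $K$ is its positive cone.*

**Proof:** (a) Let $S$ be the set of unit vectors of $K$. It is non-empty because $\Lambda$ is pointed. If $0\notin\overline{\operatorname{conv}}\,S$, separation gives $\zeta\in Y$ with $\langle\zeta,\lambda\rangle\ge1$ on $S$. Then $\Lambda$ contains the unit ball about $\zeta$, which is excluded.

So $0$ belongs to the weakly compact convex set $\overline{\operatorname{conv}}\,S\subset K$. Since $\Lambda$ is generating, $K$ is pointed, and $0$ is an extreme point of this set. By Milman's theorem, $0$ lies in the weak closure of $S$. The unit ball of $V$ is weakly metrizable, so $S$ contains a weakly null sequence $(\lambda_i)$.

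By the Brunel–Sucheston theorem [19], we may pass to a subsequence such that, for every $n$ and $t\in\mathbb R^n$, the norms $\|\sum_{l=1}^n t_l\lambda_{i_l}\|$ converge as $i_1<\dots<i_n$ tend to infinity. For a normalized weakly null sequence, the limit is a norm on $\mathbb R^n$ which does not increase when coordinates are replaced by zeros [19]. The convergence is uniform on bounded sets of $t$. Hence any $n$ sufficiently late terms satisfy $(H_2)$. They also satisfy $(H_1)$, since $\lambda_i\to0$ uniformly on compact subsets of $Y$.

The superreflexive space $V$ has type $p$ for some $p>1$ [20], say with constant $T_p$. For vectors as in $(H_3)$, property $(H_2)$ gives $\|\sum\psi_l\|\le4\|\sum\pm\psi_l\|$ for every choice of signs. Averaging over the signs yields $(H_3)$ with $\kappa_m=4T_pm^{1/p}$.

(b) Take an infinite disjoint sequence of positive unit vectors. By the upper estimate it is weakly null, so its late terms satisfy $(H_1)$. Property $(H_2)$ holds because the norm is a lattice norm, and $(H_3)$ holds with $\kappa_m=C_pm^{1/p}$. □

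**Lemma 5.3:** *Let $K$ be dispersive, let $\delta>0$ and $\theta\in(0,1)$, and let $D\subset Y$ be compact. There are continuous maps $\psi:Z\to K$ and $u:Z\to Y$, with $\|\psi(z)\|=1$ and $\|u(z)\|\le1$, such that:*

*(i) $\langle u(z),\psi(z)\rangle\ge1-\theta$;*

*(ii) $\langle u(z),\psi(z')\rangle=0$ if $d(z,z')>\delta$;*

*(iii) $|\langle y,\psi(z)\rangle|\le\theta$ for $y\in D$;*

*(iv) $\|\sum_{l=1}^m\psi(z_l)\|\le\kappa_m$ if $z_1,\dots,z_m$ are distinct and $\delta$-separated.*

**Proof:** Choose a partition of unity $\varphi_1,\dots,\varphi_n$ on $Z$ whose supports have diameter at most $\delta/2$. Put $J(z)=\{i:\varphi_i(z)>0\}$. Then $J(z)\cap J(z')=\emptyset$ if $d(z,z')>\delta/2$. Take $\lambda_1,\dots,\lambda_n$ from Definition 5.1, with $\theta/(2n)$ in place of $\theta$, and set

$$\psi(z)=\sum_i\varphi_i(z)\lambda_i\Big/\Big\|\sum_i\varphi_i(z)\lambda_i\Big\|.$$

By $(H_2)$ the denominator is at least $1/(2n)$. So (iii) follows from $(H_1)$, and (iv) follows from $(H_3)$.

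Fix $w\in Z$. By $(H_2)$, the distance from $\psi(w)$ to $\operatorname{span}\{\lambda_i:i\notin J(w)\}$ exceeds $1-\theta$. The Hahn–Banach theorem gives a unit vector $y_w\in Y$ which annihilates this span and satisfies $\langle y_w,\psi(w)\rangle>1-\theta$. Then $\langle y_w,\psi(z)\rangle>1-\theta$ for all $z$ in an open neighborhood $N_w$ of $w$. We take $N_w$ inside the open $\delta/2$-ball about $w$.

Let $\{\chi_w\}$ be a finite partition of unity subordinate to these neighborhoods, and put $u=\sum_w\chi_wy_w$. Property (i) is immediate. If $\chi_w(z)>0$ and $d(z,z')>\delta$, then $d(w,z')>\delta/2$, and hence $\langle y_w,\psi(z')\rangle=0$. This proves (ii). □

**Theorem 5.4:** *Let $K$ be dispersive and let $\varepsilon\in(0,1)$. There is a compact subset $A$ of the unit ball of $Y$, with no two distinct points comparable, which has the following property. For any compact problem with upper image $A+\Lambda$, the front is $A$, and every $\tau$-continuous scheme has defect at least $1-\varepsilon$.*

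**Proof:** *Step 1. Construction of $A$.* Put $\theta=\varepsilon/10$ and $s_k=(1-\theta)\theta^k$ for $k\ge0$. Then $\sum_ks_k=1$ and $\sum_{l>k}s_l\le2\theta s_k$. Choose integers $1=m_0\le m_1\le\cdots$, tending to infinity, such that

$$\frac{\kappa_{m_k+1}}{m_k+1}\le\frac{s_k}{10k}\qquad(k\ge1).\tag{7}$$

Let $(\delta_k)$ be given by Theorem 4.3. Define $u_k,\psi_k$ successively by Lemma 5.3, with $\delta=\delta_k$ and with $D$ equal to the range of $s_k^{-1}\sum_{l<k}s_lu_l$. Set

$$j(z)=\sum_{k\ge0}s_ku_k(z),\qquad A=j(Z).$$

The map $j$ is continuous, and $\|j(z)\|\le1$. In the pairing of $j(z)$ with $\psi_k(z')$, the terms with $l<k$ contribute at most $\theta s_k$ in absolute value. Those with $l>k$ contribute at most $2\theta s_k$. Hence

$$\langle j(z),\psi_k(z)\rangle\ge(1-4\theta)s_k,\tag{8}$$

$$\langle j(z),\psi_k(z')\rangle\le3\theta s_k\quad\text{if }d(z,z')>\delta_k.\tag{9}$$

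If $z\ne z'$, then $\langle j(z')-j(z),\psi_k(z')\rangle>0$ for large $k$, so $j(z')\not\le j(z)$. Thus distinct points of $A$ are incomparable, and $A$ is the set of minimal points of $A+\Lambda$.

Put $r_0=(1-7\theta)s_0$, so that $1-\varepsilon<r_0<1$. Suppose that a $\tau$-continuous scheme $(\Pi,c,R)$ has defect $r<r_0$. Write $\pi(z)=c(j(z))$. The definition of the defect gives

$$\langle R(\pi(z)),\lambda\rangle\le\langle j(z),\lambda\rangle+r\|\lambda\|\le2\|\lambda\|\qquad\forall\,z\in Z,\ \lambda\in K.\tag{10}$$

We shall construct a cover forbidden by Theorem 4.3.

*Step 2. Reduction to finitely many parameters.* The set $\pi(Z)$ is compact, and $\tau$-convergent sequences are bounded. Hence there are an integer $k_0\ge1$ and a number $\rho_0>0$ such that $\|R(p)\|\le k_0$ for all $p\in\Pi$ within $\rho_0$ of $\pi(Z)$. Choose $\beta>0$ with

$$2\beta<r_0-r,\qquad\beta\le s_{k_0}/10.$$

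The set $\Psi=\bigcup_{k\le k_0}\psi_k(Z)$ is compact. So there is $\rho\in(0,\rho_0]$ such that

$$|\langle R(p)-R(\pi(z)),\psi\rangle|\le\beta\quad\text{for }z\in Z,\ \psi\in\Psi,\ p\in\Pi,\ \|p-\pi(z)\|\le\rho.\tag{11}$$

Otherwise we could find violating sequences with $z_n\to z$, $p_n\to\pi(z)$, and the functionals converging in norm. This is impossible, since $R(p_n)-R(\pi(z_n))$ would be bounded and $\tau$-convergent to zero.

Take a sufficiently fine finite partition of unity $\{\varphi_l\}$ on $Z$, and points $w_l$ with $\varphi_l(w_l)>0$. The map $\pi'=\sum_l\varphi_l\,\pi(w_l)$ is then within $\rho$ of $\pi$. By convexity it takes values in $\Pi$. Its range $P$ is compact and has finite dimension $N$.

*Step 3. The cover.* Choose $n\ge k_0$ with $m_n\ge N+1$, and put $\beta'=\min\{\beta,s_n/10\}$. For each $p\in P$ we have $R(p)\in A+\Lambda$, so there is $z_p\in Z$ with $j(z_p)\le R(p)$. The set

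$$G_p=\{p'\in P:\ \langle R(p')-j(z_p),\psi_k(z_p)\rangle>-\beta'\ \text{ for }0\le k\le n\}$$

is open in $P$ and contains $p$. Take a finite open cover $\{G_i'\}$ of $P$, of order at most $N+1$, with $G_i'\subset G_{p_i}$ for suitable $p_i$. Put $O_i=(\pi')^{-1}(G_i')$ and $z_i=z_{p_i}$.

Fix $z\in Z$ and let $y=R(\pi'(z))$. Then $\|y\|\le k_0$, and (8) gives

$$\langle y,\psi_k(z_i)\rangle>(1-4\theta)s_k-\beta'\qquad\text{if }z\in O_i,\ 0\le k\le n.\tag{12}$$

*Step 4. Verification of $(C_1)$.* Suppose that $z\in O_i$ and $d(z,z_i)>\delta_0$. By (11), (10) and (9),

$$\langle y,\psi_0(z_i)\rangle\le3\theta s_0+r+\beta.$$

Together with (12), this gives $r_0<r+2\beta$, contrary to the choice of $\beta$.

*Step 5. Verification of $(C_2)$.* For $k>n$ there is nothing to prove, since $z$ lies in at most $N+1\le m_k$ of the sets $O_i$.

Let $1\le k\le n$. Suppose that $\{z_i:z\in O_i\}$ contains a $\delta_k$-separated set of $m_k+1$ points. Let $\bar\psi\in K$ be the average of $\psi_k$ over these points. By Lemma 5.3(iv), (7) and (12),

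$$\|\bar\psi\|\le\frac{s_k}{10k},\qquad\langle y,\bar\psi\rangle>\frac{s_k}{2}.\tag{13}$$

If $k\ge k_0$, then $\langle y,\bar\psi\rangle\le k_0\|\bar\psi\|\le s_k/10$. If $k<k_0$, then (10) and (11) give $\langle y,\bar\psi\rangle\le2\|\bar\psi\|+\beta\le3s_k/10$. Both estimates contradict (13).

The cover therefore satisfies $(C_1)$ and $(C_2)$, which contradicts Theorem 4.3. □

**Remark 1:** The proof uses $R$ only on a neighborhood of $c(E)$ in $\Pi$. Local schemes defined near the front are thus excluded as well.

**Example 5.5:** Let $Y=\ell^p$, $1<p<\infty$, with its natural cone, and let $p'$ be the conjugate exponent. At level $k$, take a finite partition of unity $(\varphi_{k,i})_i$ with supports of diameter at most $\delta_k/2$. On a new finite block of coordinates put

$$u_k=(\varphi_{k,i}^{1/p})_i,\qquad\psi_k=(\varphi_{k,i}^{1/p'})_i.$$

These maps have the properties used in Step 1, with $\kappa_m=m^{1/p'}$. Now $A\subset\Lambda$, so a scheme with constant value $a_0\in A$ has defect at most $\|a_0\|\le1$. For this front, no $\tau$-continuous scheme improves on a constant one by more than $\varepsilon$.

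## 6. On Quadratic Problems and the Necessity of Solidity

We call a problem *quadratic* if $X_{ad}$ is a non-empty compact convex subset of a separable reflexive Banach space $X$, and $f$ is the restriction of a continuous polynomial $X\to Y$ of degree at most two. For such a problem the weak and norm topologies agree on $X_{ad}$, so $f$ is continuous for both. We show that quadratic problems realize all compact upper images.

**Theorem 6.1:** *Let $\Lambda$ be generating, and let $A\subset Y$ be non-empty and compact. There is a quadratic problem with $A\subset f(X_{ad})\subset A+\Lambda$.*

**Proof:** Choose successively finer finite partitions $\mathcal T_0=\{A\},\mathcal T_1,\dots$ of $A$ into non-empty sets, such that the members of $\mathcal T_k$ have diameter at most $16^{-k}\operatorname{diam}A$. Regard their members as the vertices of a tree with root $o$, in which $\mathcal T_k$ is the $k$-th level. Choose $a_v\in v$ for each vertex $v$. If $v\in\mathcal T_k$ has parent $v'$, put $d_v=a_v-a_{v'}$. Then $\|d_v\|\le16^{1-k}\operatorname{diam}A$.

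Let $X$ be the space of real families $x=(x_v)$ with

$$\|x\|^2=\sum_{k\ge0}4^{-k}\Big(\sum_{v\in\mathcal T_k}|x_v|\Big)^2<\infty.$$

It is an $\ell^2$-sum of finite-dimensional spaces, hence separable and reflexive. Let $X_{ad}$ consist of the non-negative families such that $x_o=1$ and each $x_v$ equals the sum of the values at the children of $v$. This set is closed and convex. The sum over each level equals $1$, so the set is compact. Define

$$f(x)=a_o+\sum_{k\ge1}\sum_{v\in\mathcal T_k}\big[x_vd_v+2x_v(1-x_v)\,\omega(d_v)\big].\tag{14}$$

We have $\sum_{v\in\mathcal T_k}|x_v|\le2^k\|x\|$. Therefore the linear and bilinear forms at level $k$ have norms $O(8^{-k})$ and $O(4^{-k})$, respectively. Thus $f$ is a continuous polynomial on $X$ of degree at most two.

For $a\in A$, let $x$ be the indicator of the vertices containing $a$. Then $x\in X_{ad}$, and (14) telescopes to $f(x)=a$.

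Now let $x\in X_{ad}$ be arbitrary. If $x_v\le1/2$, then by (2) the bracket in (14) dominates $x_v(d_v+\omega(d_v))\ge0$. If $x_v>1/2$, it dominates $x_vd_v+(1-x_v)\omega(d_v)\ge d_v$. The vertices with $x_v>1/2$ form a finite or infinite path starting at the root. Since $\Lambda$ is closed, $f(x)$ dominates the last point $a_v$ of this path, or the limit of these points. In both cases that point belongs to $A$. □

We can now state the main result.

**Theorem 6.2:** *Let $Y\neq\{0\}$ be a separable superreflexive Banach space, and let $\Lambda\subset Y$ be a closed convex pointed cone. The following assertions are equivalent:*

*(i) $\Lambda$ is solid;*

*(ii) every compact problem has an exact Lipschitz reference point scheme;*

*(iii) every compact problem has an exact $\tau$-continuous scheme.*

*If $\Lambda$ is generating and non-solid, then for every $\varepsilon\in(0,1)$ there is a quadratic problem, with compact front contained in the unit ball, for which every $\tau$-continuous scheme has defect at least $1-\varepsilon$.*

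*Such a quadratic problem also exists, without reflexivity of $Y$, when $Y=V^*$ and $V$, $K$ are as in Proposition 5.2(b).*

**Proof:** In both cases where a quadratic problem is asserted, $\Lambda$ is generating, and $K$ is dispersive by Proposition 5.2. Take $A$ from Theorem 5.4 and apply Theorem 6.1. The resulting problem has upper image $A+\Lambda$, so it has the required property.

Proposition 3.2 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that $\Lambda$ is non-solid. If it is generating, we have just shown that (iii) fails. Otherwise, choose $w\notin\Lambda-\Lambda$ and consider a problem with image $\{0,w\}$. Both points are minimal, and $U$ is the union of the disjoint $\tau$-closed sets $\Lambda$ and $w+\Lambda$. A $\tau$-continuous image of a convex set in $U$ cannot contain both points. Hence (iii) fails again. □

The quadratic counterexample exists for the natural cones of $\ell^p$ and $L^p(0,1)$, $1<p<\infty$, and for every generating non-solid closed convex pointed cone in a separable Hilbert space. Taking $V=c_0$, or $V=C(\Omega)$ with $\Omega$ an infinite compact metric space, we obtain it in $\ell^1$ and in the space of Radon measures on $\Omega$. In the latter case $K$ has interior points, as assumed in [1, Section 5].

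By Theorem 3.5, the word "superreflexive" in Theorem 6.2 cannot be replaced by "reflexive". The degree two cannot be lowered either, since an affine objective on a convex set has a convex upper image.

We finally record what the result means for specific methods. The feasibility requirement in (a) below is condition $(A_1)$ of [1], with a direction adapted to the reference point.

**Corollary 6.3:** *The quadratic problem of Theorem 6.2 has the following properties.*

*(a) Let $\zeta:Y\to(Y,\tau)$ be continuous, and suppose that for every $\eta\in Y$ some $x\in X_{ad}$ satisfies $f(x)\le\eta+\zeta(\eta)$. Then $\sup_{a\in E}\|\zeta(a)\|\ge1-\varepsilon$.*

*(b) If $0\le r<1-\varepsilon$, then the scalar problems of minimizing $\|y-\eta\|^2$ over $y\in U$ have no $r^2$-optimal solutions that depend $\tau$-continuously on $\eta\in Y$.*

*(c) The closed set $U$ is contractible and locally contractible, but it is not a retract of any of its neighborhoods in $Y$.*

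**Proof:** In (a), $R(\eta)=\eta+\zeta(\eta)$ defines a reference point scheme with defect at most $\sup_E\|\zeta\|$. In (b), a selection of $r^2$-optimal solutions would be a reference point scheme with defect at most $r$.

For (c), fix $y_0\in U$. By (2), the homotopy $e(y,y_0,t)$ from (3) contracts $U$ to $y_0$, and it stays within $(1+C)\|y-y_0\|$ of $y_0$. A neighborhood retraction would contradict Theorem 5.4 and Remark 1. □

In Example 5.5 with $p=2$, the set $U$ is also closed under finite suprema. This contrasts with the theorem that a locally path-connected metrizable semilattice with a base of subsemilattices is an absolute neighborhood retract (see [21, Proposition 1]).

**Remark 2:** These results do not prevent the approximation of the front by discontinuous methods. Any selection $R$ of nearest points in $U$ is exact and satisfies $\|R(\eta)-a\|\le2\|\eta-a\|$ for $a\in E$. What fails is continuity on a neighborhood of the front.

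Our construction gives no explicit rate for the numbers $\delta_k$. In particular, we do not know whether a counterexample in $L^2(\Omega)$ can have a front that is bounded in a Sobolev space of positive order.

## References

[1] P.I. Kogut and R. Manzo, *On quadratic scalarization of vector optimization problems in Banach spaces*, Appl. Anal. 93 (2014), pp. 994–1009.

[2] A. Pascoletti and P. Serafini, *Scalarizing vector optimization problems*, J. Optim. Theory Appl. 42 (1984), pp. 499–524.

[3] C. Gerth and P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, J. Optim. Theory Appl. 67 (1990), pp. 297–320.

[4] A.P. Wierzbicki, *On the completeness and constructiveness of parametric characterizations to vector optimization problems*, OR Spektrum 8 (1986), pp. 73–87.

[5] G. Eichfelder, *Adaptive Scalarization Methods in Multiobjective Optimization*, Springer, Berlin, 2008.

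[6] J.-M. Bonnisseau and B. Cornet, *Existence of equilibria when firms follow bounded losses pricing rules*, J. Math. Econom. 17 (1988), pp. 119–147.

[7] L. Jiang, C. Huang, and L. Chen, *SURF: Steering the scalarization weight to uniformly traverse the Pareto front*, arXiv:2605.20619 (2026).

[8] A.N. Dranishnikov, *On a problem of P.S. Aleksandrov*, Mat. Sb. 135 (1988), pp. 551–557.

[9] J.J. Walsh, *Dimension, cohomological dimension, and cell-like mappings*, in *Shape Theory and Geometric Topology*, Lecture Notes in Math. 870, Springer, Berlin, 1981, pp. 105–118.

[10] R. Cauty, *Un espace métrique linéaire qui n'est pas un rétracte absolu*, Fund. Math. 146 (1994), pp. 85–99.

[11] M. de Jeu and M. Messerschmidt, *A strong open mapping theorem for surjections from cones onto Banach spaces*, Adv. Math. 259 (2014), pp. 43–66; arXiv:1302.2822.

[12] R. Engelking, *Theory of Dimensions, Finite and Infinite*, Heldermann, Lemgo, 1995.

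[13] R.C. Lacher, *Cell-like mappings and their generalizations*, Bull. Amer. Math. Soc. 83 (1977), pp. 495–552.

[14] A.N. Dranishnikov, S.C. Ferry, and S. Weinberger, *An infinite-dimensional phenomenon in finite-dimensional metric topology*, arXiv:math/0611004.

[15] K. Borsuk, *Theory of Retracts*, PWN, Warsaw, 1967.

[16] P.G. Casazza and T.J. Shura, *Tsirelson's Space*, Lecture Notes in Math. 1363, Springer, Berlin, 1989.

[17] W.B. Johnson, *Banach spaces all of whose subspaces have the approximation property*, in *Special Topics of Applied Mathematics*, North-Holland, Amsterdam, 1980, pp. 15–26.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[19] B. Beauzamy and J.-T. Lapresté, *Modèles étalés des espaces de Banach*, Hermann, Paris, 1984.

[20] G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, Cambridge, 2016.

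[21] T. Banakh and R. Voytsitskyy, *Characterizing metric spaces whose hyperspaces are absolute neighborhood retracts*, arXiv:math/0509395.
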